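# Short Descriptions of Experiments for Stochastic Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-reactive exploration policy is computed once and then handed to whoever collects the data. Known near-optimal policies for $d$-dimensional contextual linear bandits are lists of about $d$ matrices of size $d\times d$. We ask how short the description can be. With $A$ actions, $N$ online samples and $\beta=\min\{\ln A,d\}$, we show that $\Theta(d\beta\log N)$ bits are necessary and sufficient to bring the expected maximum uncertainty down to $O(\sqrt{d/N})$, provided $N\ge d^4$ and $\beta$ exceeds a constant. The policy attaining this consists of $O(\beta)$ integer vectors. We also prove a threshold for the quality of the learned decisions: for large $d$ and $N\ge d^8$, a description of $\frac{d}{200}\log_2N$ bits gives the same worst-case rate as no planning at all.

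## 1 Introduction

Many personalized interventions are tested by people and devices that cannot run a learning algorithm. A central team studies records of past users, fixes a randomized assignment rule, and sends it to clinics, schools or phones. Zanette et al. (2021) showed that for linear rewards this workflow is statistically efficient: one policy planned from past contexts attains the minimax sample complexity up to logarithms.

That policy has to be transmitted, stored and evaluated. Zanette et al. shorten its description with a doubling schedule, which leaves $\widetilde O(d)$ covariance matrices, or $\widetilde O(d^3)$ numbers. In the dimension of their ranking experiment, $d=300$, the cube is 27 million. The decision rule that the experiment produces has only 300 parameters. Must an experiment be so much more complicated than its conclusion?

**Setting and goal.** A *planner* has information about the context distribution $\mu$ and writes a message of $B$ bits. A *sampler* knows nothing about $\mu$ beyond this message. It decodes the message into a policy and runs that policy unchanged on $N$ fresh contexts. We want the smallest $B$ for which the resulting dataset has the same worst-case guarantee as with unlimited messages.

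**Contributions.**

- We give a planner whose output is $O(\beta)$ integer vectors, or $O(d\beta\log N)$ bits. It achieves uncertainty $O(\sqrt{d/N})$ and suboptimality $O(\sqrt{d\beta/N})$, with no further logarithms. For polynomially many actions, the description shrinks from cubic to nearly linear in $d$.
- We prove a lower bound for the uncertainty that matches all three factors $d$, $\beta$ and $\log N$. It covers every encoding, even when the planner knows $\mu$ and shares randomness with the sampler.
- We prove that below a constant multiple of $d\log N$ bits, the minimax suboptimality is $\Theta(\sqrt{d\min\{A,d\}/N})$. This is also the rate with an empty message.

## 2 Related Work

The design problem is due to Ruan et al. (2021) and Zanette et al. (2021). Both papers seek succinct policies. The former obtains $O(d^3\log d)$ real parameters, and the latter a mixture of $\widetilde O(d)$ matrix-indexed rules. Zhang et al. (2021) refine the same reward-free LinUCB construction and obtain confidence width $\widetilde O(\sqrt{d/N}+d/M)$ from $M$ offline contexts. Their batch lower bounds also exhibit the factor $\min\{A,d\}$ that is paid when no contexts have been seen.

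Later work treats instance-optimal exploration (Li et al., 2022), general function classes (Pacchiano et al., 2023), active choice of contexts (Brunskill et al., 2026) and non-adaptive designs for a fixed action set (Maiti et al., 2026). We know of no earlier near-optimal design with a subquadratic description, and of no lower bound on description length.

Communication limits have been studied for information about *rewards*. Amani et al. (2023) show that distributed regret minimization needs $\Omega(d)$ bits per agent when the agents already know $\mu$. Lau et al. (2026) consider one-bit feedback. Our message is written before any reward exists and concerns only $\mu$.

Our planner builds on the multiplicative algorithm for optimal design (Silvey et al., 1978), and most directly on Cohen et al. (2019). For one fixed set of vectors, they average logarithmically many iterates, analyze them by telescoping, and sketch the leverage scores. We borrow all three ideas. Here the sketches themselves become the policy, so they must work on unseen contexts and survive rounding. Our leave-one-out estimates are in the style of Mourtada and Rosasco (2022).

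Our hard instances ask the sampler to find a vector that leaves a hidden subspace, as in the vector-in-subspace communication problem (see Klartag and Regev, 2011). Lemma 5 is a real-valued relative of the leftover hash lemma (Impagliazzo et al., 1989). Its proof uses the classical smoothing property of the Radon transform (e.g., Falconer, 1980).

## 3 Setup

Let $d,A\ge2$ and $\beta=\min\{\ln A,d\}$. We identify a context $s$ with its list of features $(\phi(s,a))_{a\in\mathcal A_s}$, where $|\mathcal A_s|\le A$ and each $\phi(s,a)$ lies in the unit ball of $\mathbb R^d$. Contexts are i.i.d. from $\mu$. The reward is $\phi(s,a)^\top\theta^\star$ plus independent mean-zero 1-subgaussian noise, and $\|\theta^\star\|_2\le1$.

For a policy $\pi$, let $\Sigma(\pi)=\mathbb E_{s\sim\mu,a\sim\pi(s)}\,\phi(s,a)\phi(s,a)^\top$. We write $\|x\|_V^2=x^\top Vx$. The symbols $C$ and $\lesssim$ stand for universal constants only.

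**Definition.** A *$B$-bit scheme* consists of a measurable encoder and decoder, which may depend on $d,A,N$ and share a random seed. The encoder maps $\mu$, possibly at random, to $b\in\{0,1\}^B$. The decoder maps $b$ to a stochastic policy $\pi_e$.

Our lower bounds hold in this generality. Our planner uses only samples from $\mu$ and needs no shared seed.

### 3.1 Objective and Error Decomposition

Running $\pi_e$ gives features $\phi'_1,\dots,\phi'_N$ and rewards $r'_1,\dots,r'_N$. For a regularization level $\lambda>0$, put
$$\Sigma'=\lambda I+\sum_{n=1}^N\phi'_n\phi_n'^\top,\qquad \widehat\theta=(\Sigma')^{-1}\sum_{n=1}^N\phi'_nr'_n,$$
and let $\widehat\pi$ be greedy for $\widehat\theta$. We use the two criteria of Zanette et al., the *uncertainty* and the *suboptimality*:
$$U=\mathbb E_{s\sim\mu}\max_a\|\phi(s,a)\|_{(\Sigma')^{-1}},\qquad \mathrm{Sub}(\widehat\pi)=\mathbb E_{s\sim\mu}\max_a\big(\phi(s,a)-\phi(s,\widehat\pi(s))\big)^\top\theta^\star .$$

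Given the features, $\phi^\top(\widehat\theta-\theta^\star)$ is a $\|\phi\|_{(\Sigma')^{-1}}$-subgaussian variable plus a bias of size at most $\sqrt\lambda\,\|\phi\|_{(\Sigma')^{-1}}$. The greedy policy loses at most twice the largest prediction error. By Lemma 8, at the price of another factor 2, this maximum can be taken over $\min\{A,5^d\}$ actions. The subgaussian maximal inequality then gives
$$\mathbb E\,\mathrm{Sub}(\widehat\pi)\lesssim(\sqrt\beta+\sqrt\lambda)\,\mathbb E\,U. \tag{1}$$

## 4 Algorithms

If $A>5^d$, both algorithms first thin each action set as in Lemma 8. Let $T=2\lceil\log_2\min\{A,5^d\}\rceil$, and let $m$ be the number of offline contexts per round. Vectors $v_1,\dots,v_T\in\mathbb Z^d$ define weights and policies
$$f_t(\phi)=d+\min\{(v_t^\top\phi)^2,m\},\qquad \pi_t(a\mid s)\propto\prod_{i<t}f_i(\phi(s,a)). \tag{2}$$
In particular, $\pi_1$ is uniform.

> **Algorithm 1: Planner.** Input: $M=mT$ offline contexts.
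>
> For $t=1,\dots,T$:
> 1. Draw actions from $\pi_t$ on $m$ unused contexts, obtaining features $\phi_1,\dots,\phi_m$.
> 2. Set $\widehat\Sigma_t=\frac1NI+\frac1m\sum_{i=1}^m\phi_i\phi_i^\top$.
> 3. Draw $u_t$ uniformly from the sphere of radius $\sqrt d$ and set $\xi_t=\widehat\Sigma_t^{-1/2}u_t$.
> 4. Round each coordinate of $\xi_t$ to the nearest integer to obtain $v_t$.
>
> Return $v_1,\dots,v_T$.

> **Algorithm 2: Sampler.** Input: $v_1,\dots,v_T$.
>
> On each of $N$ online contexts, play $\pi_e=\frac12\pi_1+\frac1{2T}\sum_{t=1}^T\pi_t$ and record the reward.

**Planner.** Up to scaling, $\xi_t$ imitates the error that least squares would make on data from $\pi_t$. Each round rehearses the experiment and moves probability toward the actions on which the rehearsal predicts badly. The matrices are then discarded.

**Sampler.** The sampler computes $T$ inner products per action. From these it obtains the exact propensities through (2).

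## 5 Main Result

**Theorem 1 (A short description).** *Algorithms 1 and 2 form a scheme with $B=\lceil Td\log_2(9\sqrt N)\rceil$ bits. With $\lambda=T$, for every $\mu$,*
$$\mathbb E\,U\lesssim\sqrt{\frac dN}+\min\Big\{\frac dm,\ d\sqrt{\frac A{mN}}\Big\}.$$
*In particular, if $m\ge\min\{\sqrt{dN},dA\}$, then $\mathbb E\,U\le C_0\sqrt{d/N}$ for a universal $C_0$, and $\mathbb E\,\mathrm{Sub}(\widehat\pi)\lesssim\sqrt{d\beta/N}$.*

Up to logarithms, the short description thus needs no more offline contexts than the guarantee of Zhang et al. (2021).

**Theorem 2 (No shorter description).** *Let $\lambda>0$, $N\ge\lambda d^2$ and $\Lambda=\ln\frac{4N}{\lambda d^2}$. For every $B$-bit scheme there is a $\mu$ with*
$$\mathbb E\,U\gtrsim\Big(\frac{\beta}{1+B/(d\Lambda)}\Big)^{1/6}\sqrt{\frac dN}.$$

Since $T\le6d$, we have $\Lambda\gtrsim\ln N$ when $\lambda=T$, $d\ge 6$ and $N\ge d^4$. The two theorems therefore match.

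**Corollary.** *Fix $K\ge C_0$. Let $\lambda=T$, $N\ge d^4$, and let $\beta$ exceed a constant depending on $K$. The least $B$ for which some scheme guarantees $\mathbb E\,U\le K\sqrt{d/N}$ for all $\mu$ is*
$$\Theta_K\big(d\cdot\min\{\ln A,d\}\cdot\ln N\big).$$

Large uncertainty does not by itself force bad decisions. The next result bounds suboptimality directly, for every estimator.

**Theorem 3 (A threshold).**

*(a) There is a scheme with $B=0$ for which, with $\lambda=1$, every instance satisfies $\mathbb E\,\mathrm{Sub}(\widehat\pi)\le4\sqrt{d\min\{A,d\}/N}$.*

*(b) Let $d$ exceed a universal constant, $N\ge d^8$ and $B\le\frac d{200}\log_2N$. For every $B$-bit scheme there is a $\mu$ such that, with standard Gaussian noise, every rule for computing a policy $\widetilde\pi$ from the data and $\mu$ satisfies*
$$\sup_{\|\theta^\star\|_2\le1}\mathbb E\,\mathrm{Sub}(\widetilde\pi)\gtrsim\sqrt{d\min\{A,d\}/N}.$$

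Part (a) is the familiar per-context design argument (cf. Foster et al., 2020; Zhu et al., 2022). We include it to show that (b) is tight.

| Exploration policy | Description | Suboptimality |
|---|---|---|
| Ruan et al.; Zanette et al. | $\widetilde O(d^3)$ real numbers | $\widetilde O(\sqrt{d\beta/N})$ |
| Theorem 1 | $O(d\beta\log N)$ bits | $O(\sqrt{d\beta/N})$ |
| Best scheme below the threshold | $0$ to $\frac d{200}\log_2N$ bits | $\Theta(\sqrt{d\min\{A,d\}/N})$ |

*Table 1: Description length and suboptimality. The first row applies (1) to the published uncertainty bounds.*

For $A=d$ and small $\epsilon$, the sample complexity stays at order $d^2/\epsilon^2$ until the description reaches order $d\log\frac1\epsilon$ bits. With $O(\log d)$ times as many bits, it falls to $O(d\log d/\epsilon^2)$.

## 6 Proof Sketch

Complete proofs are in the appendix. In Sections 6.1 and 6.2, action sets have already been thinned, so $A\le5^d$. Put
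$$\Sigma_t=\tfrac1NI+\Sigma(\pi_t),\qquad\overline\Sigma=\tfrac1T\textstyle\sum_{t=1}^T\Sigma_t .$$

### 6.1 Offline Uncertainty

An action starts with probability at least $1/A$ and never exceeds probability 1. It therefore cannot receive unusually large weights in most of the rounds. Each weight is a crude estimate of the action's variance, but the geometric mean of $T$ weights is reliable for all actions at once.

**Lemma 1 (Offline Uncertainty).** *Let $s\sim\mu$ be independent of the planner. There is a random variable $Z\ge0$ with $\mathbb EZ\le6d$ such that, with probability at least $1-1/A-Cd/m$,*
$$\max_a\|\phi(s,a)\|^2_{\overline\Sigma^{-1}}\le CZ.$$

### 6.2 Online Uncertainty

We only need to control $\Sigma'$ along the actions of one context. This avoids matrix concentration and its $\log d$ factor.

**Lemma 2 (Online Uncertainty).** *Let $N\ge T=\lambda$. Fix the planner's output and a context $s$. With probability at least $1-1/A$, every action satisfies*
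$$\|\phi(s,a)\|^2_{(\Sigma')^{-1}}\le\tfrac{256}N\|\phi(s,a)\|^2_{\overline\Sigma^{-1}}.$$

### 6.3 Lower Bounds

In both lower bounds, the features lie close to the graph of a random matrix $G$. One planted action is farther from the graph than a typical action, and a good experiment must play it, or actions close to it, often.

For Theorem 2, the ratio between a feature's length and its distance from the graph ranges over about $\Lambda$ scales. The planner must divide its bits among these scales. At a typical scale, the message then carries little Fisher information.

**Lemma 3 (Information Budget).** *Let $G_1,\dots,G_q$ be independent standard Gaussian $p\times k$ matrices, and let $b$ be a random variable with at most $2^B$ values. Independently of these and of each other, let $J$ be uniform on $[q]$, let $\ln\gamma$ be uniform on $[\ln p,\ln\bar\gamma]$, and let $\Xi$ be a standard Gaussian $p\times k$ matrix. Then $S=\mathbb E[\Xi\mid\sqrt\gamma G_J+\Xi,b,J,\gamma]$ satisfies*
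$$\mathbb E\|S\|_F^2\le\frac{2B/q+k}{\ln(\bar\gamma/p)}.$$

Small Fisher information conceals extra noise in one direction, however large the number of rows $p$ is.

**Lemma 4 (Hidden Noise).** *Let $X_0\in\mathbb R^{p\times k}$ have finite second moment. Let $\Xi_1,\Xi_2\in\mathbb R^{p\times k}$ and $w\in\mathbb R^p$ be standard Gaussian, with all four independent. Put $X=X_0+\Xi_1$ and $S=\mathbb E[\Xi_1\mid X]$. For every unit vector $a\in\mathbb R^k$ and $L\ge0$,*
$$\mathrm{KL}\big(X+\sqrt L\,wa^\top+\Xi_2\ \big\|\ X+\Xi_2\big)\le\tfrac{L^2}8\,\mathbb E\|Sa\|_2^2 .$$

For Theorem 3, the sampler must do almost no better than random guessing. We obtain this from a Fourier estimate.

**Lemma 5 (Hidden Shift).** *Let $n\ge2$ and $g\sim\mathcal N(0,I_n)$. Let $b$ take at most $2^B$ values, and let $z$ be uniform on the unit sphere, independent of $(g,b)$. For $0\le\delta\le1$,*
$$\mathrm{TV}\big((b,z,g^\top z),\,(b,z,g^\top z+\delta)\big)\lesssim\sqrt n\,\big(\delta\,2^{B/(n-1)}+2^{-n}\big).$$

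## 7 Conclusion

A near-optimal experiment can be written down with $O(\log A)$ vectors of the same dimension as the final decision rule. For the uncertainty criterion, no encoding is shorter by more than a constant factor.

Two questions remain. First, for suboptimality with $\beta\ll\min\{A,d\}$, our bounds $d\log N$ and $d\beta\log N$ differ by the factor $\beta$. The two criteria do separate eventually: when $\ln A\ge d$, uncertainty requires order $d^2\log N$ bits, while the suboptimality rate $\sqrt{d\beta/N}$ requires none. Second, our lower bounds assume that $N$ is polynomially large in $d$, and small experiments may admit shorter descriptions.

## A Proof of Theorem 1

**Length.** Since $\widehat\Sigma_t\succeq I/N$, we have $\|v_t\|_2\le\sqrt{dN}+\sqrt d/2$. The unit cubes centered at such integer vectors have disjoint interiors and lie in the ball of radius $2\sqrt{dN}$. This ball has volume at most $(8\pi eN)^{d/2}\le(9\sqrt N)^d$. Hence there are at most $(9\sqrt N)^{dT}$ messages.

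**Uncertainty.** Thinning costs a factor 2 by Lemma 8, so assume $A\le5^d$. If $N<T$, then $U\le T^{-1/2}\le\sqrt{d/N}$. So assume $N\ge T$.

For a fresh $s\sim\mu$, let $U(s)=\max_a\|\phi(s,a)\|_{(\Sigma')^{-1}}\le1$. Every action has probability at least $1/(2A)$ under $\pi_e$. Lemma 7, applied conditionally on the planner, gives
$$\mathbb E\,U(s)^2\le2A\,\mathbb E\operatorname{tr}\big(\Sigma(\pi_e)(\Sigma')^{-1}\big)\le4Ad/N. \tag{3}$$

By Lemmas 1 and 2, $U(s)^2\lesssim Z/N$ outside an event $\mathcal E$ of probability $\alpha\le2/A+Cd/m$. The complement of $\mathcal E$ contributes $O(\sqrt{d/N})$ to $\mathbb E\,U(s)$. By $U(s)\le1$, Cauchy–Schwarz and (3), the event $\mathcal E$ contributes at most
$$\min\Big\{\alpha,\sqrt{\frac{4\alpha Ad}N}\Big\}\lesssim\sqrt{\frac dN}+\min\Big\{\frac dm,\ d\sqrt{\frac A{mN}}\Big\}.$$
The suboptimality bound follows from (1) and $T\lesssim\beta$. ∎

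## B Bounding the Uncertainty

### B.1 Proof of Lemma 1

Let $\ell(x)=mx/(m+x)$, so that $\frac12\min\{x,m\}\le\ell(x)\le\min\{x,m\}$. Rounding changes $\xi_t^\top\phi$ by at most $\sqrt d/2$. Therefore
$$\tfrac12\min\{(\xi_t^\top\phi)^2,m\}\le f_t(\phi)\le\tfrac32d+2\min\{(\xi_t^\top\phi)^2,m\}. \tag{4}$$
Define $Z_t=\sum_a\pi_t(a\mid s)f_t(\phi(s,a))$ and $Z=\frac1T\sum_tZ_t$.

**The mean of $Z$.** Condition on the rounds before $t$, and let $\phi=\phi(s,a)$ with $a\sim\pi_t(s)$. Then $\phi$ and the $m$ features of round $t$ are i.i.d. By Sherman–Morrison,
$$\ell\big(\|\phi\|^2_{\widehat\Sigma_t^{-1}}\big)=m\,\phi^\top(m\widehat\Sigma_t+\phi\phi^\top)^{-1}\phi .$$
The quadratic form on the right is one of $m+1$ exchangeable leverage scores whose sum is at most $d$. So the left side has mean at most $d$. Since $\mathbb E\,u_tu_t^\top=I$, Jensen's inequality and (4) give $\mathbb EZ_t\le\frac32d+4d\le6d$.

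**Telescoping.** Now fix $s$ and an action with $\phi=\phi(s,a)\ne0$. By (2), $\pi_{t+1}(a\mid s)=\pi_t(a\mid s)f_t(\phi)/Z_t$. Since $\pi_1(a\mid s)\ge1/A$ and $\pi_{T+1}(a\mid s)\le1$,
$$\Big(\prod_tf_t(\phi)\Big)^{1/T}\le A^{1/T}\Big(\prod_tZ_t\Big)^{1/T}\le2Z. \tag{5}$$

**Weights rarely underestimate variances.** Let $R_t=\|\phi\|^2_{\Sigma_t^{-1}}/(\xi_t^\top\phi)^2$, and let $\psi$ be as in Lemma 6. Given the earlier rounds, $R_t$ has the law of $\psi(\widehat\Sigma_t)/(\psi(\Sigma_t)\zeta^2)$, where $\zeta$ is an independent copy of one coordinate of $u_t$.

Concavity shows that $\psi(\widehat\Sigma_t)$ has conditional mean at most $\psi(\Sigma_t)$. Next, write a standard Gaussian vector $g$ as its length times its direction. Jensen's inequality gives
$$\mathbb E|\zeta|^{-1/2}\le\mathbb E|g_1|^{-1/2}=2^{-1/4}\,\Gamma(1/4)/\sqrt\pi<2.$$
Thus $\max\{1,R_t\}^{1/4}$ has conditional mean at most 3. By Markov's inequality, with probability at least $1-2^{-T}$,
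$$\Big(\prod_t\max\{1,R_t\}\Big)^{1/T}\le6^4. \tag{6}$$
Since $2^T\ge A^2$, inequality (6) holds for all actions with probability at least $1-1/A$.

**Combining the bounds.** By (4), $\ell(\|\phi\|^2_{\Sigma_t^{-1}})\le2\max\{1,R_t\}f_t(\phi)$. The function $V\mapsto1/\ell(\|\phi\|^2_{V^{-1}})=\psi(V)+1/m$ is concave. Together with AM–GM, (5) and (6), this gives
$$\ell\big(\|\phi\|^2_{\overline\Sigma^{-1}}\big)\le\prod_t\ell\big(\|\phi\|^2_{\Sigma_t^{-1}}\big)^{1/T}\le C_1Z,\qquad C_1=4\cdot6^4 .$$
By Markov's inequality, $C_1Z\le m/2$ except with probability $12C_1d/m$. Finally, $\ell(x)\le m/2$ implies $x\le2\ell(x)$. ∎

### B.2 Proof of Lemma 2

Form $T$ disjoint groups of $n=\lfloor N/T\rfloor\ge N/(2T)$ online samples. Let $V_i$ be $I$ plus the sum of the outer products in group $i$. The $V_i$ are independent and $\Sigma'\succeq\sum_iV_i$. By Lemma 7,
$$\mathbb EV_i^{-1}\preceq\big(I+\tfrac n2\Sigma(\pi_e)\big)^{-1}\preceq\tfrac{8T}N\,\overline\Sigma^{-1}.$$

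Fix $\phi\ne0$. Call group $i$ bad if $\|\phi\|^2_{V_i^{-1}}>\frac{128T}N\|\phi\|^2_{\overline\Sigma^{-1}}$, which has probability at most $1/16$. At least half of the groups are bad with probability at most $2^T16^{-T/2}=2^{-T}$. Otherwise, Lemma 6 gives
$$\psi(\Sigma')\ge\sum_i\psi(V_i)\ge\tfrac N{256}\psi(\overline\Sigma).$$
A union bound over the actions finishes the proof. ∎

## C Proof of Theorem 2

Set
$$p=\lfloor d/2\rfloor,\quad k=\min\{\lfloor\log_2A\rfloor,p\},\quad q=\lfloor p/k\rfloor,\quad\bar\gamma=\frac N{\lambda p},\quad r=\frac B{d\Lambda},\quad L=\Big(\frac k{1+r}\Big)^{1/3}.$$
Then $k\gtrsim\beta$, $qk\ge p/2$, $\ln(\bar\gamma/p)\ge\Lambda\ge1$ and $L\le k^{1/3}\le p\le\bar\gamma/4$. We use the standard bound $\mathbb E\|\Xi\|^2_{\mathrm{op}}\le(\sqrt p+\sqrt k)^2+1\le5p$ for a standard Gaussian $p\times k$ matrix.

### C.1 Hard Instance

Draw $G=[G_1\cdots G_q]\in\mathbb R^{p\times qk}$ with independent standard Gaussian entries. The action set is $\{\pm1/\sqrt k\}^k$, of size $2^k\le A$.

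To draw a context from $\mu_G$, independently draw $J$ and $\gamma$ as in Lemma 3, draw $\Xi_1,\Xi_2,w$ as in Lemma 4, and draw a uniform action $a^\star$. Put
$$H=\Xi_1+\Xi_2+\sqrt L\,wa^{\star\top},\qquad Y=\sqrt\gamma\,G_J+H,\qquad\phi(s,a)=\kappa\big(\sqrt{\gamma p}\;e_J\otimes a,\ Ya\big),$$
where $\kappa^2=1/(1200\bar\gamma p)$. Pad the features with zeros to dimension $d$. If any feature has norm above 1, *erase* the context by setting all its features to zero. Since
$$\mathbb E\big[\gamma p+\|Y\|^2_{\mathrm{op}}\big]\le\bar\gamma p+3(5\bar\gamma p+10p+Lp)\le25\bar\gamma p,$$
erasure has probability at most $1/48$.

All expectations in this section include $G$. We bound $\mathbb E\,U$ from below for each value of the seed. Averaging over the seed then shows that some fixed $G$ satisfies the same bound.

### C.2 The Sampler Misses the Planted Action

Let $\widehat a$ be the action played on one online context. It is a randomized function of $(b,J,\gamma,Y)$, and $a^\star$ is independent of $(b,J,\gamma)$. Mutual information is at most the mean divergence from any reference law that does not depend on $a^\star$.

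Apply Lemma 4 conditionally on $(b,J,\gamma)$, with $X_0=\sqrt\gamma G_J$. The resulting $S$ is the one in Lemma 3 and is independent of $a^\star$. Since $\mathbb E\,a^\star a^{\star\top}=I/k$,
$$I(a^\star;\widehat a)\le I(a^\star;Y\mid b,J,\gamma)\le\frac{L^2}{8k}\mathbb E\|S\|_F^2\le\frac{L^2}{8\Lambda}\Big(\frac{2B}{qk}+1\Big)\lesssim L^2(1+r)=\frac kL .$$

For a fixed unit vector $a$, the variable $\sqrt k\,a^\top a^\star$ is 1-subgaussian, so $\mathbb E\exp(k(a^\top a^\star)^2/4)\le\sqrt2$. The Donsker–Varadhan inequality gives
$$\mathbb E(\widehat a^\top a^\star)^2\le\frac4k\big(I(a^\star;\widehat a)+\ln\sqrt2\big)\lesssim\frac1L .$$
Using $\mathbb E\big|\|w\|_2^2-p\big|\le\sqrt{2p}$ and $L\le p^{1/3}$, we conclude that
$$\mathbb E\|H\widehat a\|_2^2\le20p+2L\big(p\,\mathbb E(\widehat a^\top a^\star)^2+\sqrt{2p}\big)\lesssim p. \tag{7}$$

### C.3 The Planted Action Remains Uncertain

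Let $P(x,y)=y-Gx/\sqrt p$, ignoring the padding. On a context that is not erased, $P\phi(s,a)=\kappa Ha$. Also $\mathbb E\operatorname{tr}PP^\top\le2p$. By (7), the positive definite matrix $D=P\Sigma'P^\top/\kappa^2$ satisfies
$$\mathbb E\operatorname{tr}D\le N\,\mathbb E\|H\widehat a\|_2^2+2\lambda p/\kappa^2\le C_2Np$$
for a universal $C_2$.

Recall that $\|\phi\|^2_{V^{-1}}=\sup_{u\neq0}(u^\top\phi)^2/u^\top Vu$. Restricting $u$ to the range of $P^\top$ shows that a fresh context that is not erased satisfies
$$\|\phi(s,a^\star)\|^2_{(\Sigma')^{-1}}\ge Q:=\|Ha^\star\|^2_{D^{-1}}.$$
Here $Ha^\star\sim\mathcal N(0,(2+L)I_p)$ is independent of $D$. Hence
$$\mathbb E[Q\mid D]\ge L\operatorname{tr}D^{-1}\ge Lp^2/\operatorname{tr}D,\qquad \mathbb E[Q^2\mid D]\le3\,\mathbb E[Q\mid D]^2.$$
By Paley–Zygmund, $Q\ge Lp^2/(2\operatorname{tr}D)$ with probability at least $1/12$.

Erasure and the event $\operatorname{tr}D>48C_2Np$ each have probability at most $1/48$. Therefore
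$$\mathbb E\,U\ge\frac1{24}\sqrt{\frac{Lp}{96C_2N}}\gtrsim\Big(\frac\beta{1+r}\Big)^{1/6}\sqrt{\frac dN}.\qquad∎$$

## D Proof of Theorem 3

### D.1 Part (a)

In each context, play a G-optimal design for that context's features, and let $\Sigma_s$ be its second-moment matrix. The features span a space of dimension at most $\min\{A,d\}$. The theorem of Kiefer and Wolfowitz (1960) therefore gives $(\phi(s,a)^\top x)^2\le\min\{A,d\}\,x^\top\Sigma_sx$ for all $a$ and $x$.

Let $\Sigma=\mathbb E\,\Sigma_s$. With $\lambda=1$, the second moment of $\widehat\theta-\theta^\star$ given the features is at most $2(\Sigma')^{-1}$. Lemma 7 yields $\mathbb E\|\widehat\theta-\theta^\star\|_\Sigma^2\le4d/N$. The claim follows from $\mathrm{Sub}(\widehat\pi)\le2\sqrt{\min\{A,d\}}\,\|\widehat\theta-\theta^\star\|_\Sigma$. ∎

### D.2 Part (b)

**Hard instance.** Set
$$p=\lfloor d/2\rfloor,\qquad k=\min\{A,\lfloor p/2\rfloor\},\qquad\Delta=\tfrac14\sqrt{pk/N},\qquad\delta=20p\Delta\le5p^2/\sqrt N\le1 .$$
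Let $G$ be a standard Gaussian $p\times p$ matrix. To draw a context from $\mu_G$, independently draw a uniformly random orthonormal family $z_1,\dots,z_k\in\mathbb R^p$ and uniform indices $J\in[p]$ and $a^\star\in[k]$. For $a\in[k]$, put
$$y_a=Gz_a+\delta\,\mathbb 1\{a=a^\star\}\,e_J,\qquad\phi(s,a)=\tfrac15\big(z_a,\ y_a/\sqrt p\big),$$
with zero padding if $d$ is odd.

Call $G$ *valid* if $\|G\|_{\mathrm{op}}\le3\sqrt p$. This has probability at least $1-e^{-p/2}\ge1/2$, and it ensures $\|\phi\|_2\le1$. For invalid $G$, let $b$ be a fixed string. Extend the decoded policies arbitrarily to features outside the unit ball.

**The planted action is rarely played.** Fix the seed. Let $\mathbb P_a$ be the law of $(b,(z_i,y_i)_{i\le k})$ given $a^\star=a$, averaged over $G$. Let $\mathbb P_0$ be the law with the same message but with the shift omitted from the context.

To compare the two laws, condition on the following:

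- the index $J$ and the vectors $z_i$ with $i\ne a$;
- all rows of $G$ except row $J$;
- the projection of row $J$ onto the span of these $z_i$.

The orthogonal complement of that span has dimension $n=p-k+1\ge p/2+1$. The remaining component $g$ of row $J$ is standard Gaussian in this complement. The vector $z_a$ is uniform on its unit sphere and independent of $(g,b)$. Under $\mathbb P_0$ the observation is a function of $(b,z_a,g^\top z_a)$, and under $\mathbb P_a$ it is the same function of $(b,z_a,g^\top z_a+\delta)$.

Lemma 5 and the convexity of total variation give
$$k\cdot\mathrm{TV}(\mathbb P_a,\mathbb P_0)\lesssim p^{7/2}N^{-1/2}\,2^{2B/p}+p^{3/2}2^{-p/2}.$$
We have $p^{7/2}\le N^{7/16}$, and $2^{2B/p}\le N^{3/100}$ because $p\ge d/3$. The right side therefore tends to zero as $d$ grows. For large $d$, the played action $\widehat a$ satisfies
$$\Pr(\widehat a=a^\star)=\frac1k\sum_a\mathbb P_a(\widehat a=a)\le\frac1k+\max_a\mathrm{TV}(\mathbb P_a,\mathbb P_0)\le\frac2k .$$
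Now average over the seed. Some valid $G$ has $\Pr(\widehat a=a^\star\mid G)\le4/k$. Fix this $G$ and take $\mu=\mu_G$.

**Only the planted action is informative.** For $\tau\in\{\pm1\}^p$, put
$$\theta_\tau=\frac1{4\sqrt p}\big(-G^\top\tau/\sqrt p,\ \tau\big).$$
Then $\|\theta_\tau\|_2^2\le10/16$ and $\phi(s,a)^\top\theta_\tau=\Delta\tau_J\mathbb 1\{a=a^\star\}$.

Reveal to the learner the seed, the message and the indices $(J,a^\star)$ of every online sample. Let $\omega_j=\Pr(J=j,\widehat a=a^\star)$. These numbers do not depend on $\tau$, and they sum to at most $4/k$. The laws of the data before and after flipping $\tau_j$ have KL divergence $2N\Delta^2\omega_j$. By Pinsker's and Jensen's inequalities, their total variation distance, averaged over $j$, is at most $\sqrt{4N\Delta^2/(kp)}=1/2$.

Given $\widetilde\pi$, set $\widehat\tau_j=1$ if $\widetilde\pi$ chooses $a^\star$ on a fresh context with $J=j$, and set $\widehat\tau_j=-1$ otherwise. Then
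$$\mathbb E\,\mathrm{Sub}(\widetilde\pi)=\frac\Delta p\sum_j\Pr(\widehat\tau_j\ne\tau_j).$$
A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. Averaged over uniform $\tau$, the suboptimality is thus at least $\Delta/4\gtrsim\sqrt{d\min\{A,d\}/N}$. ∎

## E Information Inequalities

### E.1 Proof of Lemma 3

Fix $j$, and write $X_\gamma=\sqrt\gamma G_j+\Xi$. Define
$$e_j(\gamma)=\mathbb E\big\|G_j-\mathbb E[G_j\mid X_\gamma,b]\big\|_F^2,\qquad h_j(\gamma)=\frac{pk}{1+\gamma}-e_j(\gamma).$$
The minimum mean-square error without $b$ is $pk/(1+\gamma)$, so $h_j\ge0$. The error in estimating $\Xi$ is $-\sqrt\gamma$ times the error in estimating $G_j$. Hence
$$\mathbb E\big\|\mathbb E[\Xi\mid X_\gamma,b]\big\|_F^2=pk-\gamma e_j(\gamma)=\gamma h_j(\gamma)+\frac{pk}{1+\gamma}. \tag{8}$$

The I-MMSE identity (Guo et al., 2005) says that for any input $X$ with finite second moment, $I(X;\sqrt{\bar\gamma}X+\Xi)$ is half the integral over $\gamma\in[0,\bar\gamma]$ of the minimum mean-square error of $X$ given $\sqrt\gamma X+\Xi$. Applying it with and without conditioning on $b$,
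$$\frac12\int_0^{\bar\gamma}h_j\,d\gamma=I(G_j;X_{\bar\gamma})-I(G_j;X_{\bar\gamma}\mid b)=I(b;X_{\bar\gamma})\le I(b;G_j).$$
The $G_j$ are independent, so $\sum_jI(b;G_j)\le B\ln2\le B$.

Integrate (8) over $[p,\bar\gamma]$ against $d\gamma/(\gamma\ln(\bar\gamma/p))$ and average over $j$. The bound $\int_p^\infty\frac{pk}{\gamma(1+\gamma)}\,d\gamma\le k$ completes the proof. ∎

### E.2 Proof of Lemma 4

Let $\rho_t$ be the density of $X_t=X+\sqrt t\,wa^\top$. It is smooth and positive because $X$ contains the Gaussian summand $\Xi_1$. Let $\Pi$ be the orthogonal projection $x\mapsto xaa^\top$ on $\mathbb R^{p\times k}$. The matrix $wa^\top$ is standard Gaussian on the range of $\Pi$, so the heat equation reads
$$\partial_t\rho_t+\operatorname{div}(\rho_tu_t)=0,\qquad u_t=-\tfrac12\Pi\nabla\ln\rho_t .$$

Differentiating the Gaussian convolution gives $\nabla\ln\rho_t(X_t)=-\mathbb E[\Xi_1\mid X_t]$. This equals $-\mathbb E[S\mid X_t]$, because $w$ is independent of $(X,\Xi_1)$. By Jensen's inequality, $\|u_t\|^2_{L^2(\rho_t)}\le\frac14\mathbb E\|Sa\|_2^2$.

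A weakly continuous solution of the continuity equation with finite second moments satisfies $W_2(\rho_0,\rho_L)\le\int_0^L\|u_t\|_{L^2(\rho_t)}\,dt$, where $W_2$ is the quadratic Wasserstein distance (Ambrosio et al., 2008, Theorem 8.3.1). Thus
$$W_2^2(\rho_0,\rho_L)\le\tfrac{L^2}4\,\mathbb E\|Sa\|_2^2.$$

Finally, $\mathrm{KL}(x+\Xi_2\,\|\,x'+\Xi_2)=\frac12\|x-x'\|_F^2$ for fixed $x,x'$. Average this over an optimal coupling of $\rho_L$ and $\rho_0$, and use the joint convexity of KL divergence. ∎

### E.3 Proof of Lemma 5

Let $\rho_i$ be the sub-probability density of $g$ on the event $b=i$, and let $\nu_{i,z}$ be its one-dimensional marginal in direction $z$. The $\rho_i$ are nonnegative and sum to the Gaussian density, so $\sum_i\|\rho_i\|_2^2\le(4\pi)^{-n/2}$.

The Fourier transforms satisfy $\widehat\nu_{i,z}(t)=\widehat\rho_i(tz)$. Polar coordinates and Plancherel's identity give
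$$\sum_i\mathbb E_z\int_{\mathbb R}|\widehat\nu_{i,z}(t)|^2|t|^{n-1}dt=\frac{\Gamma(n/2)}{\pi^{n/2}}\,(2\pi)^n\sum_i\|\rho_i\|_2^2\le\Gamma(n/2)\le n^{(n-1)/2}. \tag{9}$$

Fix a real Schwartz function $\chi$ with $0\le\widehat\chi\le1$ and $\widehat\chi=1$ on $[-1,1]$. Let $R=4\sqrt n\,2^{B/(n-1)}$ and $\chi_R(x)=R\chi(Rx)$. Split $\nu_{i,z}=\nu_{i,z}*\chi_R+h_{i,z}$. The function $h_{i,z}$ has no frequencies in $[-R,R]$. By Cauchy–Schwarz, Plancherel and (9),
$$\sum_i\mathbb E_z\|h_{i,z}\|_2\le\big(2^BR^{1-n}n^{(n-1)/2}\big)^{1/2}=2^{1-n}.$$

Twice the total variation distance equals $\sum_i\mathbb E_z\int|\nu_{i,z}(x)-\nu_{i,z}(x-\delta)|\,dx$. We bound it in three parts.

- The region $|x|>n$ contributes at most $2\Pr(|g_1|>n-1)\lesssim2^{-n}$, because $\sum_i\nu_{i,z}$ is the standard normal density.
- The terms $\nu_{i,z}*\chi_R$ contribute at most $\delta\|\chi_R'\|_1\lesssim\delta R$.
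- The terms $h_{i,z}$ contribute at most $2\sqrt{2n}\,2^{1-n}$ on $[-n,n]$, by Cauchy–Schwarz.

Adding the three parts proves the lemma. ∎

## F Helper Lemmas

**Lemma 6 (Reciprocal Variance).** *For $\phi\ne0$, the function $\psi(V)=1/\|\phi\|^2_{V^{-1}}$ is monotone, concave and superadditive on positive definite matrices.*

*Proof.* We have $\psi(V)=\min\{u^\top Vu:u^\top\phi=1\}$, a minimum of monotone linear functions. ∎

**Lemma 7 (Expected Inverse).** *If $x_1,\dots,x_n$ are i.i.d. in the unit ball with $\mathbb E\,x_ix_i^\top=\Sigma$, then $\mathbb E\,(I+\sum_ix_ix_i^\top)^{-1}\preceq(I+\frac n2\Sigma)^{-1}$.*

*Proof.* Fix $V\succeq I$. Sherman–Morrison and $x_i^\top V^{-1}x_i\le1$ give
$$\mathbb E\,(V+x_ix_i^\top)^{-1}\preceq V^{-1}-\tfrac12V^{-1}\Sigma V^{-1}\preceq(V+\tfrac12\Sigma)^{-1},$$
where the last step uses $I-X\preceq(I+X)^{-1}$ for $X\succeq0$. Replace the summands by $\Sigma/2$ one at a time, conditioning on the others. ∎

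**Lemma 8 (Thinning).** *Every finite list of vectors in $\mathbb R^d$ has a sublist of size at most $5^d$ on which every seminorm attains at least half of its maximum over the full list.*

*Proof.* Let $\mathcal K$ be the convex hull of the vectors and their negatives, and use the norm on their span whose unit ball is $\mathcal K$. Scan the list, keeping a vector if its distance from each previously kept vector exceeds $1/2$.

The translates of $\frac14\mathcal K$ by the kept vectors are disjoint and lie in $\frac54\mathcal K$, so at most $5^d$ vectors are kept. Each vector of the list is a kept vector plus an element of $\frac12\mathcal K$. The maximum of a seminorm over $\mathcal K$ equals its maximum over the list, and the triangle inequality gives the claim. ∎
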